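\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{Linear Convergence of FLECS: A Simple Proof via Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agafonov, Kamzolov, Tappenden, Gasnikov and Tak\'a\v{c} proved that their federated second-order method FLECS converges globally and linearly on smooth strongly convex problems. We derive this theorem from a single fact: in suitable coordinates, each step is a contraction. The proof has one displayed estimate, and it uses neither the descent lemma, nor the Polyak--{\L}ojasiewicz inequality, nor interpolation inequalities. With no extra work it squares the convergence factor and widens the range of step-sizes. The resulting factor is the known optimal one for variable metric methods, whose earlier proofs rest on computer-found certificates.
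\end{abstract}

\section{Introduction}

This paper gives a new proof of the main convergence theorem for FLECS \cite{flecs}, a second-order method for Federated Learning. In that setting a server and $n$ workers solve
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big\{F(w):=\tfrac1n\textstyle\sum_{i=1}^n f_i(w)\Big\},
\end{equation}
where only worker $i$ has access to the loss $f_i$. From compressed sketches of the local Hessians the server builds a symmetric matrix $A_k$ with eigenvalues in a fixed interval $[\mu_1,\mu_2]\subset(0,\infty)$, and then sets
\begin{equation}\label{eq:update}
w_{k+1}=w_k-\alpha A_k\nabla F(w_k).
\end{equation}
For $\mu I\preceq\nabla^2F\preceq LI$, the main theorem \cite[Theorem~1]{flecs} states that
\begin{equation}\label{eq:source}
F(w_k)-F^\star\le(1-\alpha\mu\mu_1)^k\,[F(w_0)-F^\star]
\qquad\text{whenever}\quad 0<\alpha\le\frac{\mu_1}{\mu_2^2L}.
\end{equation}

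The known proofs first turn the Hessian bounds into inequalities between function values, and then combine these inequalities. Our goal is to skip both stages. If the gradient step $T(x)=x-\nabla f(x)$ is a $q$-contraction, then
\[
\|\nabla f(Tx)\|=\|Tx-T(Tx)\|\le q\|x-Tx\|=q\|\nabla f(x)\|.
\]
The chain rule supplies a second factor $q$, so $f\circ T$ is everywhere at most $q^2$ times as steep as $f$. The two functions agree at the minimizer, and we show that $f\circ T$ therefore rises at most $q^2$ times as high.

\subsection{Contributions}

\begin{itemize}[leftmargin=12pt,itemsep=2pt]
\item \textbf{One hypothesis, one estimate.} Smoothness, strong convexity, the spectrum of $A_k$ and the step-size enter together, through the number $q$. The rest is one application of the chain rule and Cauchy--Schwarz at a point of least norm. There are no quadratic models, multipliers or squares to complete.
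\item \textbf{Full strength.} We obtain \eqref{eq:source} for both search directions, both Hessian updates, and every realization of the sketches and compressors. No lemma of \cite{flecs} and no other convergence result is assumed.
\item \textbf{The optimal rate from the same proof.} The argument covers $0<\alpha<2/(\mu_2L)$, and on the original range it replaces the exponent $k$ in \eqref{eq:source} by $2k$. This rate is known \cite{thg,uv}; our contribution is its proof.
\end{itemize}

Table~\ref{tab:compare} shows in what sense the proof is simpler. For \eqref{eq:source} alone, the saving is in the estimates needed, and we claim none in length. The textbook proof also takes only a few lines, and it needs neither a change of variables nor a point of least norm. For the optimal rate, the interpolation inequalities and the algebraic certificate both disappear.

\begin{table}[ht]
\centering\small
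\caption{Ingredients of three proofs. Here $q=\max\{1-\alpha\mu\mu_1,\ \alpha L\mu_2-1\}$.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
 & Textbook & Certificate & Contraction\\
 & \cite{flecs,sonia} & \cite{simple} with \cite{uv} & [this paper]\\
\midrule
function-value inequalities needed as input & 2 & 3 & 0\\
squares to complete & 1 & 1 & 0\\
linear change of variables & no & yes & yes\\
point of least norm in a closed set & no & no & yes\\
bound on the step-size & $\mu_1/(\mu_2^2L)$ & $2/(\mu_2L)$ & $2/(\mu_2L)$\\
factor per step & $q$ & $q^2$ & $q^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier proofs and the ideas we borrow. Section~\ref{sec:algo} recalls the method, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

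The proof in \cite{flecs} is the textbook argument that goes back to Polyak \cite{polyak63}; the same statement appears for SONIA in \cite[Theorem~4.5]{sonia}. An upper quadratic bound on $F$, together with the bounds on $A_k$ and $\alpha$, shows that a step gains at least $\frac{\alpha\mu_1}{2}\|\nabla F(w_k)\|^2$. Minimizing a lower quadratic bound gives the Polyak--{\L}ojasiewicz inequality $\|\nabla F\|^2\ge2\mu(F-F^\star)$, and the two are combined. This is the simplest earlier proof of \eqref{eq:source} that we know. Karimireddy, Stich and Jaggi \cite{ksj} use the same scheme in a Hessian norm.

The optimal factor for function values came much later. De Klerk, Glineur and Taylor \cite{dgt} obtained it for gradient descent with step $2/(L+\mu)$. Taylor, Hendrickx and Glineur \cite[Theorem~3.3]{thg} covered all steps up to $2/L$, including proximal steps, and remarked that they might not have found the simplest proof. Both works add interpolation inequalities with weights found by semidefinite programming. For gradient descent, Berg Thomsen et al.\ \cite[Theorem~1]{simple} recently reduced the certificate to three interpolation inequalities and one square. Uschmajew and Vandereycken \cite[Theorem~2.1]{uv} carried the bound of \cite{thg} over to variable metric steps. We use their change of variables, but prove the bound that they cite.

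That a gradient step contracts distances is classical \cite[Section~1.4]{polyak87}, and that it contracts gradient norms is also known \cite[Theorem~3.2]{thg}. The usual passage from distances to function values loses a factor $L/\mu$ \cite[eq.~(3)]{thg}, so it does not give \eqref{eq:source}.

We avoid this loss by comparing two functions through their slopes. This idea belongs to the literature on slope determination: see Boulmezaoud, Cieutat and Daniilidis \cite{bcd} and, closest to us, the comparison principle of Daniilidis and Salas \cite[Lemma~2.1 and Proposition~2.3]{ds}. As in \cite{ds}, we enlarge one function slightly and then make a small improving move. The standard device of an extremal point takes the place of their transfinite induction. What we believe to be new is the application to the pair $f\circ T$ and $q^2f$, which turns the contraction of a gradient step into its rate in function values.

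\section{FLECS}\label{sec:algo}

We recall the three steps of an iteration from \cite[Section~3]{flecs}. Only the last matters for the proof.

\begin{enumerate}[leftmargin=18pt,itemsep=2pt]
\item \textbf{Worker step.} Each worker sends its gradient and compressed information about $\nabla^2f_i(w_k)S_k$, where $S_k\in\R^{d\times m}$ is a shared sketching matrix.
\item \textbf{Hessian approximation update.} The server revises its symmetric Hessian approximations by the Truncated L-SR1 rule or the Direct rule.
\item \textbf{Iterate update.} The server diagonalizes a Hessian approximation and replaces each computed eigenvalue $\lambda$ by $\min\{\max\{|\lambda|,\omega\},\Omega\}$, where $0<\omega\le\Omega$ are fixed. Let the diagonal matrix $D_k$ hold these truncated values, and let the columns of $V_k$ be the corresponding orthonormal eigenvectors. The step is \eqref{eq:update} with
\begin{equation}\label{eq:A}
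A_k=V_kD_k^{-1}V_k^T+\rho_k(I-V_kV_k^T).
\end{equation}
\end{enumerate}

\noindent\textbf{Option 1: truncated inverse Hessian approximation.} Here $V_k$ is square, so the second term of \eqref{eq:A} vanishes and we may put $\rho_k=\bar\rho:=1/\Omega$.

\smallskip
\noindent\textbf{Option 2: FedSONIA.} Here $V_k$ has $m$ columns and $1/\Omega\le\rho_k\le\bar\rho$ for a constant $\bar\rho$.\footnote{The upper limit for $\rho_k$ printed in \cite{flecs} equals $\min_i(D_k)_{ii}$, which allows $\bar\rho=\Omega$. The limit in \cite[eq.~(3.7)]{sonia}, apparently the intended one, is $\min_i(D_k^{-1})_{ii}$, which allows $\bar\rho=1/\omega$. We cover both readings. The sign in \eqref{eq:update} is that of the general direction $p_k=-A_k\nabla F(w_k)$ in \cite{flecs}.}

\section{FLECS: Convergence Theory}\label{sec:theory}

We work under the two assumptions of \cite[Theorem~1]{flecs}. Norms are Euclidean for vectors and spectral for matrices.

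\begin{assumption}\label{as:diff}
$F\in C^2(\R^d)$.
\end{assumption}

The first lemma fixes the constants $\mu_1$ and $\mu_2$. It corresponds to \cite[Lemma~1]{flecs}.

\begin{lemma}\label{lem:spectrum}
There are constants $0<\mu_1\le\mu_2$ such that
\begin{equation}\label{eq:spectrum}
\mu_1I\preceq A_k\preceq\mu_2I\qquad\text{for all }k\ge0.
\end{equation}
One may take $\mu_1=1/\Omega$ and $\mu_2=\max\{1/\omega,\bar\rho\}$.
\end{lemma}

The second lemma carries the argument.

\begin{lemma}\label{lem:contraction}
Let $f\in C^2(\R^d)$ satisfy $f(0)=0$ and $\nabla f(0)=0$, and put $Tx=x-\nabla f(x)$. If the Jacobian of $T$ satisfies $\|T'(x)\|\le q<1$ for all $x$, then $f(Tz)\le q^2f(z)$ for all $z$.
\end{lemma}

\begin{assumption}\label{as:convex}
For some $0<\mu\le L$, we have $\mu I\preceq\nabla^2F(w)\preceq LI$ at every $w\in\R^d$.
\end{assumption}

Write $w^\star$ for the minimizer of $F$ and $F^\star=F(w^\star)$.

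\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:diff} and~\ref{as:convex} hold, and let $0<\mu_1\le\mu_2$ be any constants satisfying \eqref{eq:spectrum}. For $0<\alpha<2/(\mu_2L)$, put $q=\max\{1-\alpha\mu\mu_1,\ \alpha L\mu_2-1\}\in[0,1)$. Then every run of FLECS with step-size $\alpha$ satisfies
\[
F(w_k)-F^\star\le q^{2k}\,[F(w_0)-F^\star]\qquad\text{for all }k\ge0.
\]
In particular, \eqref{eq:source} holds.
\end{theorem}

No smaller factor follows from Assumption~\ref{as:convex} and \eqref{eq:spectrum}. Indeed, $F=\frac\mu2\|w\|^2$ with $A_k=\mu_1I$ has factor exactly $(1-\alpha\mu\mu_1)^2$, and $F=\frac L2\|w\|^2$ with $A_k=\mu_2I$ has factor exactly $(\alpha L\mu_2-1)^2$.

\section{Conclusion}\label{sec:conclusion}

A gradient step that contracts distances by $q$ contracts the optimality gap by $q^2$. This fact has a one-paragraph proof and yields the global linear convergence of FLECS, with the best factor that the spectral bounds allow. The local and nonconvex results of \cite{flecs} are separate statements, and we have neither used nor addressed them.

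\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:spectrum}}

By \eqref{eq:A}, the matrix $A_k$ is symmetric. It has eigenvalues $1/(D_k)_{ii}\in[1/\Omega,1/\omega]$ on the columns of $V_k$, and eigenvalue $\rho_k\in[1/\Omega,\bar\rho]$ on their orthogonal complement. \qed

\subsection{Proof of Lemma~\ref{lem:contraction}}

The map $T$ fixes $0$ and is $q$-Lipschitz by the mean value inequality. Fix $z$ and $c>q^2$, and put $\Phi=f\circ T-cf$. Let $x$ be a point of least norm in the nonempty closed set $\{y:\Phi(y)\ge\Phi(z)\}$.

Suppose that $x\ne0$. Then $\|Tx\|<\|x\|$, so $s:=Tx-x=-\nabla f(x)$ is nonzero. Since $\nabla f(Tx)=Tx-T(Tx)$, the chain rule and Cauchy--Schwarz give
\[
\langle\nabla\Phi(x),s\rangle
=\big\langle\,\underbrace{Tx-T(Tx)}_{\text{norm}\,\le\,q\|s\|}\,,\ \underbrace{T'(x)s}_{\text{norm}\,\le\,q\|s\|}\big\rangle+c\|s\|^2
\ \ge\ (c-q^2)\|s\|^2\ >\ 0.
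\]
Thus a small move from $x$ towards $Tx$ increases $\Phi$. It also decreases the norm, because $\|Tx\|<\|x\|$. This contradicts the choice of $x$.

Hence $x=0$, and $f(Tz)-cf(z)=\Phi(z)\le\Phi(0)=0$. Let $c\downarrow q^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a run and an index $k$, so that $R=(\alpha A_k)^{1/2}$ is a fixed symmetric positive definite matrix. Put $f(x)=F(w^\star+Rx)-F^\star$ and $Tx=x-\nabla f(x)$. Then $f(0)=0$ and $\nabla f(0)=0$. If $w_k=w^\star+Rz$, then \eqref{eq:update} reads $w_{k+1}=w^\star+R\,Tz$.

By Assumption~\ref{as:convex} and \eqref{eq:spectrum}, the matrix $\nabla^2f=R\,(\nabla^2F)\,R$ lies between $\mu R^2\succeq\alpha\mu\mu_1I$ and $LR^2\preceq\alpha L\mu_2I$. So the symmetric matrix $T'=I-\nabla^2f$ has norm at most $q$, and Lemma~\ref{lem:contraction} gives $F(w_{k+1})-F^\star\le q^2[F(w_k)-F^\star]$. Induction on $k$ proves the first claim.

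Finally, if $\alpha\le\mu_1/(\mu_2^2L)$, then $\alpha\mu\mu_1\le\alpha L\mu_2\le1$. Hence $q^2\le q=1-\alpha\mu\mu_1$, which gives \eqref{eq:source}. \qed

\end{document}
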